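# Rigidity of Basin Preservation in Modern Hopfield Retrieval: Flat Separatrices, Reflection Groups, and the Attention Endpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxed attention and implicit Euler are known to share a bounded core of each basin of attraction with the modern Hopfield flow. We ask when they share a whole basin. Our main theorem needs no hypothesis on the patterns or the temperature: if one scheme, at one step size, reproduces one basin of the flow up to a null set, then that basin is a convex polyhedron up to a null set. When all saddles are strict, the converse holds for relaxation parameters $\theta\le1$ and for implicit Euler in its uniqueness regime. Overrelaxation, however slight, preserves no basin of a memory with at least two attractors. For patterns of equal norm at large inverse temperature, some basin is preserved if and only if the patterns form a single orbit of a finite reflection group, and the flow then performs nearest-neighbor decoding. For generic patterns, every scheme disagrees with the flow inside every sublevel component that contains two attractors. The proof rests on Ax's theorem on the transcendence of exponentials.

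## 1 Introduction

A modern Hopfield network assigns a memory to a query by descending a log-sum-exp energy $E$. The descent can follow the flow $\dot x=-\nabla E(x)$, or iterate the relaxed attention map $\Psi_\theta=\mathrm{id}-\theta\nabla E$, which for $\theta=1$ is the attention update (Ramsauer et al., 2021). Villatoro (2026) proved that the flow, the maps $\Psi_\theta$ with $0<\theta<2$, and implicit Euler in its uniqueness regime agree on every *energy cell* that contains an attractor and no other critical point. Outside these cells he found disagreements numerically. This paper asks the complementary question: **for which memories does discretization leave a basin entirely unchanged?**

There is one evident mechanism. If a reflection permutes the patterns, then neither the flow nor attention can cross its mirror, so a basin bounded by mirrors should survive. More generally, invariant hyperplanes survive. We show that nothing else does. A curved piece of basin boundary is never reproduced, even by a step size tuned to the patterns and even at a degenerate saddle (Theorem 4.2).

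The mechanism is transcendence. Each application of $\Psi_\theta$ introduces exponentials that are algebraically independent of all earlier ones. It follows that the pullbacks of the vector field under the iterates of $\Psi_\theta$ generically span $\mathbb R^d$, so a boundary shared by the flow and the map satisfies an explicit exponential equation. Invariance under the flow reduces this equation to one involving a single layer of exponentials. The image of the boundary satisfies such an equation too. For a curved hypersurface, two such equations are one more than Ax's theorem allows.

Section 2 describes the invariant hyperplanes, and Section 3 proves the flatness theorem. Section 4 derives a finite criterion for preservation and two failure results, for generic patterns and for $\theta>1$. Section 5 classifies the equal-norm case by reflection groups. A reader willing to accept Theorem 3.1 can pass directly to Section 4.

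**Related work.** The closest work is Villatoro (2026), whose schemes and terminology we adopt. Its theorems locate the region where basins may differ, but do not decide whether they do. Classical results show that invariant manifolds and gradient lines are approximated as the step tends to zero. See Beyn (1987) and, for the mean shift algorithm of Fukunaga and Hostetler (1975), Arias-Castro et al. (2016). Tapley (2021) showed that Runge–Kutta methods preserve affine second integrals and do not, in general, preserve irreducible quadratic ones. The invariance in our Lemma 2.5 is an instance of his positive result. Our obstruction applies to each individual memory and step size, and to boundaries of any shape.

Wang (2026) used the theorem of Ax (1971) to prove that homoscedastic Gaussian mixtures have finitely many critical points. Okuno (2026) extended this to arbitrary covariances, and Marcotte and Bruna (2026) applied Ax's theorem on hypersurfaces to an interpolation problem for self-attention. We take the choice of tool from this line of work and apply it to invariant hypersurfaces and to the iterates of attention. Spanning by pulled-back vector fields is a standard device of control theory (Jakubczyk and Sontag, 1990). The shortest-relation and pole-order arguments below come from the theory of integration in finite terms (Rosenlicht, 1972). Orbits of reflection groups are known in coding theory for their simple decoding regions (Slepian, 1965; Mittelholzer and Lahtonen, 1996). To our knowledge, no earlier work gives a necessary condition for exact preservation of a Hopfield basin.

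## 2 The retrieval flow and its invariant hyperplanes

### 2.1 The energy and the schemes

Let $\xi_1,\dots,\xi_N\in\mathbb R^d$, $N\ge2$, be distinct patterns, forming the columns of $X$, and let $\beta>0$. Put

$$Z(x)=\sum_\mu e^{\beta\xi_\mu\cdot x},\qquad p_\mu(x)=\frac{e^{\beta\xi_\mu\cdot x}}{Z(x)},\qquad T(x)=\sum_\mu p_\mu(x)\xi_\mu,$$

$$E(x)=\tfrac12\|x\|^2-\beta^{-1}\log Z(x),\qquad f(x)=-\nabla E(x)=T(x)-x .$$

The attention map $T$ is bounded, and

$$DT=\beta\sum_\mu p_\mu(\xi_\mu-T)(\xi_\mu-T)^\top. \tag{1}$$

The flow $\varphi_t$ of $f$ is defined for all real $t$. For real $\theta\ne0$ let $\Psi_\theta=\mathrm{id}+\theta f$.

With $\nu=\frac\beta2\sigma_{\max}^2(X)-1$ one has $\nabla^2E\succeq-\nu I$ (Villatoro, 2026, Lemma 2.1). Hence, for $\Delta t>0$ with $\Delta t\,\nu<1$, the map $\Psi_{-\Delta t}$ is the gradient of a strongly convex function and is a diffeomorphism. Its inverse is the implicit Euler step $\Phi_{\Delta t}$.

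**Definition 2.1 (Schemes and preservation).** A *scheme* is a map $\Psi_\theta$ with $0<\theta<2$, or a map $\Phi_{\Delta t}$ with $\Delta t\,\nu<1$. It is *monotone* unless it is $\Psi_\theta$ with $\theta>1$.

An *attractor* $x^*$ is a local minimizer of $E$. Its basins under the flow and under a scheme $S$ are $\mathcal B(x^*)$ and $\mathcal B_S(x^*)$. We write $A\doteq A'$ if two sets differ by a Lebesgue null set. The scheme $S$ *preserves* the basin of $x^*$ if $\mathcal B_S(x^*)\doteq\mathcal B(x^*)$.

Write the affine hull of the patterns as $a+V$ with $a\perp V$. The flow and the schemes act on $V$ as they do for the patterns $\xi_\mu-a$, and independently on $V^\perp$ as contractions toward $a$. All basins are therefore cylinders over $V$. Passing to $V$, **we assume throughout that the patterns affinely span $\mathbb R^d$**. Then $DT\succ0$ by (1).

We use two known results.

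- The function $E$ has finitely many critical points, because $e^{-\beta E}$ is a multiple of a homoscedastic Gaussian mixture (Wang, 2026; Okuno, 2026, Theorem 1). Every trajectory of the flow therefore converges.
- Every orbit of every scheme converges to a critical point. Let the energy cell $U_c(x^*)$ be the component of $\{E<c\}$ containing an attractor $x^*$. If it contains no other critical point, then it lies in $\mathcal B(x^*)$ and in every $\mathcal B_S(x^*)$ (Villatoro, 2026, Theorems 3.4 and 4.5).

In particular, all these basins are open and nonempty. The following hypothesis, which holds whenever $E$ is a Morse function, is needed only for converse statements.

**Assumption 2.2 (Strict saddles).** At every critical point that is not an attractor, $\nabla^2E$ has a negative eigenvalue.

**Lemma 2.3 (Typical orbits).** *Under Assumption 2.2, almost every orbit of the flow, and of each monotone scheme, converges to an attractor.*

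*Proof.* For a $C^1$ map with everywhere invertible Jacobian, the points that converge to fixed points having an eigenvalue of modulus greater than one form a null set (Lee et al., 2019). This applies to $\varphi_1$ and to the monotone schemes. A Hessian eigenvalue $\lambda<0$ gives the multipliers $e^{-\lambda}$, $1-\theta\lambda$ and $(1+\Delta t\,\lambda)^{-1}$, all greater than one. ∎

### 2.2 Balanced hyperplanes

**Definition 2.4 (Balanced hyperplanes).** A hyperplane $H=\{n\cdot x=c\}$ with $\|n\|=1$ is *balanced* if, for every line $L$ parallel to $n$,

$$\sum_{\xi_\mu\in L}(n\cdot\xi_\mu-c)\,e^{\beta c\,n\cdot\xi_\mu}=0. \tag{2}$$

For an attractor $x^*$, let $\Pi(x^*)$ be the intersection of all open half-spaces that contain $x^*$ and are bounded by a balanced hyperplane. The empty intersection is $\mathbb R^d$.

**Lemma 2.5 (Invariant hyperplanes).**

*(a) If $f$ is tangent to a nonempty open piece of $H$, then $H$ is balanced. If $H$ is balanced, then $f$ is tangent to all of $H$.*

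*(b) There are finitely many balanced hyperplanes, and each is normal to a difference of two patterns.*

*(c) The flow and every monotone scheme map a balanced hyperplane, and each of its open sides, into itself. Hence $\mathcal B(x^*)\subseteq\Pi(x^*)$, and $\mathcal B_S(x^*)\subseteq\Pi(x^*)$ for monotone $S$.*

*Proof.* For $x=y+cn$ with $y\perp n$,

$$Z(x)\,n\cdot f(x)=\sum_\mu(n\cdot\xi_\mu-c)\,e^{\beta c\,n\cdot\xi_\mu}\,e^{\beta\xi_\mu\cdot y}.$$

Two of the functions $y\mapsto e^{\beta\xi_\mu\cdot y}$ coincide exactly when their patterns lie on one line parallel to $n$. Distinct exponentials are linearly independent on open sets. This proves (a).

Some pattern lies off $H$, and by (2) its line contains a second pattern. This leaves finitely many directions $n$. For fixed $n$, equation (2) on a line containing a pattern is analytic in $c$ and has a bounded solution set, hence a finite one. This proves (b).

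For the flow, (c) follows from (a). For $0<\theta\le1$ or $\theta=-\Delta t$ we have $D\Psi_\theta\succ0$. So for $y\in H$ the function $t\mapsto n\cdot\Psi_\theta(y+tn)-c$ is strictly increasing and vanishes at $0$. Thus $\Psi_\theta$ preserves the sign of $n\cdot x-c$, and so does $\Phi_{\Delta t}=\Psi_{-\Delta t}^{-1}$. ∎

## 3 Boundaries shared by the flow and a scheme

The *essential boundary* $\partial_eA$ of a measurable set $A$ consists of the points every neighborhood of which meets both $A$ and its complement in positive measure. It is closed, and $1_A$ is almost everywhere constant on every connected open set that avoids it.

**Theorem 3.1 (Flatness of shared boundaries).** *Let $\Psi=\Psi_\theta$ with $\theta\ne0$ real. Let $A$ be measurable with $\varphi_t(A)=A$ for all $t$, and suppose that $1_A\circ\Psi=1_A$ almost everywhere on an open set $O$. Then every $x\in\partial_eA$ with $x,\Psi(x),\dots,\Psi^{d-1}(x)\in O$ lies on a balanced hyperplane.*

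Multiplying $x$ and the patterns by $\sqrt\beta$ reduces the theorem to $\beta=1$, which we assume in this section and in Appendix A. We use the following form of Ax (1971, Theorem 3).

**Theorem 3.2 (Ax).** *Let $y_1,\dots,y_s$ be real-analytic functions on a connected real-analytic manifold, and suppose that no nontrivial rational linear combination of them is constant. If the differential of $(y_1,\dots,y_s)$ has maximal rank $\rho$, then*

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_s,e^{y_1},\dots,e^{y_s})\ge s+\rho .$$

### 3.1 The exponential tower

Let $\Lambda\subset\mathbb R^d$ be the additive group generated by the patterns, with $\mathbb Z$-basis $\lambda_1,\dots,\lambda_q$. Put $\mathbf e(x)=(e^{\lambda_1\cdot x},\dots,e^{\lambda_q\cdot x})$. The functions $e^{\lambda\cdot x}$, $\lambda\in\Lambda$, are the Laurent monomials in $\mathbf e(x)$, and $T$ and $DT$ are rational in $\mathbf e(x)$.

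Write $x^k=\Psi^k(x)$, and define rings of analytic functions on $\mathbb R^d$ by

$$R_0=\mathbb R[x],\qquad R_{k+1}=R_k\big[\mathbf e(x^k)^{\pm1},\,1/Z(x^k)\big].$$

Let $K_k$ be the fraction field of $R_k$. By induction, $R_k$ contains the entries of $x^k$ and is closed under partial differentiation. The derivation $\mathcal L=f\cdot\nabla$ therefore preserves $R_k$ for $k\ge1$.

Note that $\det D\Psi\not\equiv0$. For $\theta=1$ this follows from $DT\succ0$. Otherwise, $D\Psi\to(1-\theta)I$ along any ray on which a single pattern dominates the softmax.

Define

$$V_k=\operatorname{adj}(D\Psi^k)\,f(x^k),\qquad J=\det(D\Psi^{d-1})\,\det(V_0,\dots,V_{d-1})\in R_d .$$

Where $D\Psi^k$ is invertible, $V_k$ is a nonvanishing scalar multiple of the pullback of $f$ under $\Psi^k$.

**Lemma 3.3 (Independence).** *(a) For every $k\ge0$, the entries of $x,\mathbf e(x^0),\dots,\mathbf e(x^k)$ are algebraically independent over $\mathbb R$. (b) $J\not\equiv0$.*

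*Proof.* (a) Assume the claim for all smaller indices. Suppose that $\sum_{i\le j}\alpha_i\cdot x^i$ is constant, where $j\le k$, $\alpha_i\in\Lambda$ and $\alpha_j\neq0$. Then $j\ge1$. Since $x^j=(1-\theta)x^{j-1}+\theta T(x^{j-1})$, we obtain $\alpha_j\cdot T(x^{j-1})\in K_{j-1}$.

However, $\alpha_j\cdot T$ is a real rational function of $\mathbf e$, nonconstant because $DT\succ0$. By induction, $\mathbf e(x^{j-1})$ is algebraically independent over $K_{j-1}$, which is a contradiction.

Theorem 3.2 thus applies to the functions $\lambda_i\cdot x^j$ with $j\le k$, and gives $\operatorname{trdeg}K_{k+1}\ge(k+1)q+d$. This is the number of listed generators.

(b) Each $\det D\Psi(x^j)$ is a nonzero rational function of $\mathbf e(x^j)$, so $\det D\Psi^k\not\equiv0$ by (a). For $k<d$, choose a nonzero $n\in K_k^d$ orthogonal to $V_0,\dots,V_{k-1}\in K_k^d$. Set $n'=\operatorname{adj}(D\Psi^k)^\top n$, a nonzero vector of $K_k^d$. Then

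$$Z(x^k)\,n\cdot V_k=\sum_\mu n'\cdot(\xi_\mu-x^k)\,e^{\xi_\mu\cdot x^k}.$$

If this vanished, (a) would force every coefficient to vanish. Then $n'$ would be orthogonal to all differences of patterns, hence zero. So $V_k$ is not in the span of its predecessors. ∎

**Lemma 3.4 (No logarithmic derivatives).** *For $k\ge1$, $\lambda\in\Lambda\setminus\{0\}$ and $g\in K_k\setminus\{0\}$, one has $\mathcal L(\lambda\cdot x^k)\ne\mathcal Lg/g$.*

The proof is a comparison of pole orders, given in Appendix A.

### 3.2 Invariant hypersurfaces

A *hypersurface* will mean a connected embedded real-analytic submanifold $\Gamma$ of dimension $d-1$. It is *invariant* if $f$ is tangent to it, and *curved* if it lies in no hyperplane. Algebraic dependence on $\Gamma$ refers to the fraction field of its ring of analytic functions.

**Lemma 3.5 (Descent to one layer).** *If a nonzero element of some $R_k$ vanishes on an invariant hypersurface $\Gamma$, then the entries of $(x,\mathbf e(x))$ are algebraically dependent on $\Gamma$.*

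*Proof.* Suppose not. Then restriction to $\Gamma$ is injective on $R_1$. So for some $k\ge1$ it is injective on $R_k$ but not on $R_{k+1}$. Clearing powers of $Z(x^k)$ gives a relation on $\Gamma$,

$$G=\sum_{\lambda\in F}g_\lambda e^{\lambda\cdot x^k}=0,\qquad g_\lambda\in R_k\setminus\{0\},$$

with $F\subset\Lambda$ finite and nonempty. Choose one with $|F|$ minimal. Injectivity on $R_k$ gives $|F|\ge2$. After multiplying by an exponential, we may assume $0\in F$.

By invariance, $g_0\,\mathcal LG-(\mathcal Lg_0)\,G$ also vanishes on $\Gamma$. It has no term with $\lambda=0$, so by minimality all its coefficients are zero in $R_k$:

$$g_0\,\mathcal Lg_\lambda-g_\lambda\,\mathcal Lg_0+g_0g_\lambda\,\mathcal L(\lambda\cdot x^k)=0\qquad(\lambda\in F\setminus\{0\}).$$

This contradicts Lemma 3.4 with $g=g_0/g_\lambda$. ∎

**Lemma 3.6 (Curved invariant hypersurfaces).** *On a curved invariant hypersurface $\Gamma$:*

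*(a) the entries of $\mathbf e=\mathbf e(x)$ are algebraically independent;*

*(b) the coordinates of $x$ are algebraically independent;*

*(c) no relation $a\cdot x+b\cdot T(x)=c$ holds with constants $a,b\in\mathbb R^d$, $c\in\mathbb R$ and $(a,b)\ne0$.*

*Proof.* Since $\Gamma$ is curved, Theorem 3.2 applies to the functions $\lambda_i\cdot x$ on it. Hence

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(x,\mathbf e)\ge q+d-1\quad\text{on }\Gamma. \tag{3}$$

We also use the following observation. Suppose a nonzero analytic function on $\mathbb R^d$ vanishes on $\Gamma$. Not all of its derivatives vanish there. So some partial derivative $g$, possibly of order zero, vanishes on $\Gamma$ while $n=\nabla g$ does not vanish identically there. Invariance then gives $n\cdot(T-x)=0$ on $\Gamma$.

(a) If $\mathbf e$ is dependent, then by (3) the coordinates of $x$ are independent over $\mathbb R(\mathbf e)$. Apply the observation to a polynomial in $\mathbf e$ that vanishes on $\Gamma$. The resulting $n$ has entries in $\mathbb R(\mathbf e)$, so $n\cdot x=n\cdot T$ is a nontrivial linear equation for $x$ over $\mathbb R(\mathbf e)$. This is a contradiction.

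(b) If $x$ is dependent, then by (3) the entries of $\mathbf e$ are independent over $\mathbb R(x)$. The observation now gives $n\ne0$ with entries in $\mathbb R(x)$ and $\sum_\mu n\cdot(\xi_\mu-x)e^{\xi_\mu\cdot x}=0$. Every coefficient must vanish, which forces $n=0$, a contradiction.

(c) Suppose that $g=a\cdot x+b\cdot T-c$ vanishes on $\Gamma$. If $a=0$, then $g$ is a nonzero rational function of $\mathbf e$, contradicting (a). So $a\neq0$.

On $\Gamma$, the vector $x$ satisfies two linear equations over $\mathbb R(\mathbf e)$:

$$a\cdot x=c-b\cdot T,\qquad \nabla g\cdot x=\nabla g\cdot T,\qquad\text{where }\nabla g=a+DT\,b .$$

By (3), $x$ has transcendence degree at least $d-1$ over $\mathbb R(\mathbf e)$. The two equations therefore cannot be independent, and $a\wedge\nabla g=0$ on $\Gamma$. The entries of $a\wedge\nabla g$ are rational in $\mathbf e$, so by (a) they vanish on all of $\mathbb R^d$.

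Thus $g$ is an analytic function of $a\cdot x$ alone. It is not identically zero, because $T$ is bounded. Its zero set is a discrete union of parallel hyperplanes, one of which contains $\Gamma$. This contradicts curvedness. ∎

### 3.3 Proof of the flatness theorem

Put $u=1_A$, $\Sigma=\partial_eA$ and $Y=\{J=0\}$. Let $O_j$ be the open set of those $x$ with $x^i\in O$ for $0\le i<j$. The set $\Sigma$ is invariant under the flow. We must show that $\Sigma\cap O_d$ lies in the union of the balanced hyperplanes.

*Step 1: $\Sigma\cap O_{d-1}\subseteq Y$.* Flow invariance gives $f\cdot\nabla u=0$ in the sense of distributions. Near a point of $O_{d-1}\setminus Y$, each $\Psi^k$ with $k<d$ is a local diffeomorphism, and $u\circ\Psi^k=u$ almost everywhere. Hence $V_k\cdot\nabla u=0$ there. The $V_k$ form a frame, so $\nabla u=0$ near the point, which is therefore not in $\Sigma$.

*Step 2: reduction to hypersurfaces.* By Lemma 3.3(b), $Y$ is a proper analytic subset of $\mathbb R^d$. Analytic stratification (Bierstone and Milman, 1988) provides a closed set $Y'\subseteq Y$ of zero $(d-1)$-dimensional Hausdorff measure, off which $Y$ is locally a hypersurface.

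Let $x\in(\Sigma\cap O_d)\setminus Y'$. Then $Y$ cuts a small neighborhood of $x$ into two connected pieces. By Step 1, $u$ is almost everywhere constant on each piece, and the two constants differ because $x\in\Sigma$. So near $x$ the set $\Sigma$ is a hypersurface $\Gamma\subseteq Y\cap O_d$. It is invariant because $\Sigma$ is.

*Step 3: $\Gamma$ is not curved.* Suppose it is. By analyticity, so is every open piece of it. By Lemma 3.6(a), $\det D\Psi$ does not vanish identically on $\Gamma$. Passing to a smaller piece, we may assume that $\Psi$ is a diffeomorphism near $\Gamma$.

Then $\Gamma'=\Psi(\Gamma)$ is a relatively open piece of $\Sigma$, so it is an invariant hypersurface. It lies in $O_{d-1}$, and hence in $Y$.

Since $\theta\ne0$, Lemma 3.6(c) shows that no nontrivial function $\alpha\cdot x+\alpha'\cdot\Psi(x)$ is constant on $\Gamma$. In particular $\Gamma'$ is curved. Moreover, Theorem 3.2 applies on $\Gamma$ to the $2q$ functions $\lambda_i\cdot x$ and $\lambda_i\cdot\Psi(x)$. The entries of $\Psi(x)$ lie in $\mathbb R(x,\mathbf e(x))$, so

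$$\operatorname{trdeg}_{\mathbb R}\mathbb R\big(x,\mathbf e(x),\mathbf e(\Psi(x))\big)\ge2q+d-1\quad\text{on }\Gamma. \tag{4}$$

On the other hand, $J$ vanishes on $\Gamma$ and on $\Gamma'$, so Lemma 3.5 applies to both.

- On $\Gamma$, it gives $\operatorname{trdeg}\mathbb R(x,\mathbf e(x))\le q+d-1$.
- On $\Gamma'$, together with Lemma 3.6(b), it shows that $\mathbf e$ has transcendence degree at most $q-1$ over the coordinates. Pulling back to $\Gamma$, the vector $\mathbf e(\Psi(x))$ has transcendence degree at most $q-1$ over $\mathbb R(\Psi(x))\subseteq\mathbb R(x,\mathbf e(x))$.

The field in (4) therefore has transcendence degree at most $2q+d-2$, a contradiction.

*Step 4: conclusion.* By Step 3 and Lemma 2.5(a), every point of $(\Sigma\cap O_d)\setminus Y'$ lies on a balanced hyperplane. Let $B\subseteq O_d$ be a ball that meets no balanced hyperplane. Then $B\setminus Y'$ avoids $\Sigma$. It is connected, since a closed set of zero $(d-1)$-dimensional measure does not disconnect a ball. So $u$ is almost everywhere constant on $B$, and $B\cap\Sigma=\emptyset$. There are finitely many balanced hyperplanes, so every point of $O_d$ off their union lies in such a ball. ∎

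## 4 Exact preservation of a basin

### 4.1 Rigidity and a finite criterion

Because Theorem 3.1 is local, it suffices to compare basins near the critical points.

**Lemma 4.1 (Agreement near a critical point).** *Let $S$ be a scheme and $x^*$ an attractor. Suppose that $\mathcal B_S(x^*)$ and $\mathcal B(x^*)$ agree almost everywhere on a neighborhood of a critical point $s$. Then every point of $\partial_e\mathcal B(x^*)$ whose trajectory converges to $s$ lies on a balanced hyperplane.*

*Proof.* Take $\Psi=S$ if $S=\Psi_\theta$, and $\Psi=\Psi_{-\Delta t}$ if $S=\Phi_{\Delta t}$. In both cases $\Psi(s)=s$ and $\Psi^{-1}(\mathcal B_S(x^*))=\mathcal B_S(x^*)$.

Let $G$ be the given neighborhood, taken open. Preimages of null sets under $\Psi$ are null, since $\Psi$ is a local diffeomorphism off a null set. Theorem 3.1 therefore applies to $A=\mathcal B(x^*)$ and $O=G\cap\Psi^{-1}(G)$.

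The set $O_d$ is a neighborhood of $s$. The trajectory stays in $\partial_eA$ and enters $O_d$, so it meets a balanced hyperplane. That hyperplane is invariant in both directions of time. ∎

**Theorem 4.2 (Basin rigidity).** *Let $x^*$ be an attractor. If some scheme preserves its basin, then*

$$\mathcal B(x^*)\doteq\Pi(x^*).$$

*The same conclusion holds if the two basins only agree almost everywhere on some neighborhood of the critical set.*

*Proof.* Every trajectory converges, so by Lemma 4.1 the set $\partial_e\mathcal B(x^*)$ lies in the union of the balanced hyperplanes.

Let $C\subseteq\Pi(x^*)$ be a component of the complement of that union. For $x\in C$, the segment $(x^*,x]$ meets no balanced hyperplane, so $x^*\in\overline C$. Hence $C$ meets the open set $\mathcal B(x^*)$. The indicator of $\mathcal B(x^*)$ is almost everywhere constant on $C$, so it equals one almost everywhere on $C$.

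These components fill $\Pi(x^*)$ up to a null set, and Lemma 2.5(c) gives the reverse inclusion. ∎

**Theorem 4.3 (Criterion for preservation).** *Under Assumption 2.2, the following are equivalent for an attractor $x^*$.*

*(a) Some scheme preserves its basin.*

*(b) Every monotone scheme preserves its basin.*

*(c) $\mathcal B(x^*)$ is a convex polyhedron up to a null set.*

*(d) $\overline{\Pi(x^*)}$ contains no other attractor.*

*Proof.* That (b) implies (a) is trivial, and (a) implies (c) by Theorem 4.2.

Assume (c). The boundary of the polyhedron is $\partial_e\mathcal B(x^*)$, which is flow invariant. Its facets therefore lie in balanced hyperplanes, and the proof of Theorem 4.2 gives $\mathcal B(x^*)\doteq\Pi(x^*)$. A second attractor in $\overline{\Pi(x^*)}$ would attract a nonempty open subset of $\Pi(x^*)$. This proves (d).

Assume (d). By Lemma 2.5(c), orbits of the flow and of monotone schemes that start in $\Pi(x^*)$ remain there. By Lemma 2.3, almost all of them converge to an attractor in $\overline{\Pi(x^*)}$, which must be $x^*$. So all these basins equal $\Pi(x^*)$ up to null sets, which gives (b). ∎

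### 4.2 Generic patterns and overrelaxation

Neither result below needs Assumption 2.2. The first complements the cell theorem of Villatoro: a cell with one critical point is always retrieved faithfully, whereas for generic patterns a cell with two attractors never is.

**Corollary 4.4 (Generic failure inside cells).** *Suppose there is no balanced hyperplane. If a cell $U_c(x^*)$ contains a second attractor, then for every scheme $S$ the sets $\mathcal B_S(x^*)$ and $\mathcal B(x^*)$ differ on a subset of $U_c(x^*)$ of positive measure.*

*For fixed $\beta$, the hypothesis holds for Lebesgue-almost every choice of $N\ge3$ patterns in a space of dimension at least two, after reduction to their affine hull.*

*Proof.* The cell is connected and contains open subsets of two different basins, so it contains a point of $\partial_e\mathcal B(x^*)$. The trajectory of that point converges to a critical point in the cell. By Lemma 4.1, the basins differ in positive measure on every neighborhood of this critical point.

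For almost every choice of patterns, differences belonging to distinct pairs are not parallel. Suppose that a balanced hyperplane is normal to $\xi_\mu-\xi_\kappa$. Any third pattern $\xi_\iota$ is then alone on its line, so (2) gives $c=n\cdot\xi_\iota$. But given $\xi_\mu$ and $\xi_\kappa$, equation (2) on their line allows only finitely many values of $c$. This confines $\xi_\iota$ to a null set. ∎

**Theorem 4.5 (Overrelaxation preserves no basin).** *If $E$ has at least two attractors and $1<\theta<2$, then $\Psi_\theta$ preserves the basin of none of them.*

*Proof.* Suppose it preserves the basin of $x^*$. Then $\mathcal B_{\Psi_\theta}(x^*)\doteq\Pi(x^*)$ by Theorem 4.2. The second attractor has an open basin, so $\Pi(x^*)\ne\mathbb R^d$. Hence $\Pi(x^*)\subseteq\{n\cdot x<c\}$ for some balanced hyperplane $H=\{n\cdot x=c\}$.

Consider

$$F(x)=\tfrac{\theta-1}{2}\|x\|^2-\theta\beta^{-1}\log Z(x)+x^*\cdot x,\qquad\nabla F(x)=x^*-\Psi_\theta(x).$$

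This function is coercive because $\theta>1$, so it attains a minimum over $\{n\cdot x\ge c\}$ at some point $z$. On $H$ we have $n\cdot\nabla F=n\cdot x^*-c<0$, so $z\notin H$. Therefore $n\cdot z>c$ and $\Psi_\theta(z)=x^*$.

The open set $\mathcal B_{\Psi_\theta}(x^*)$ thus contains a neighborhood of $z$ disjoint from $\Pi(x^*)$, a contradiction. ∎

Energy cells are preserved for $0<\theta<2$, but the window for whole basins ends exactly at attention.

## 5 Patterns of equal norm and reflection groups

In this section $\|\xi_\mu\|=M$ for all $\mu$, unless stated otherwise. Equality of norms survives the reduction to the affine hull.

A *mirror* is a hyperplane through the origin whose reflection permutes the patterns. Mirrors are balanced. Their reflections generate a finite group $W$, which preserves $E$ and commutes with the flow and the schemes. The *Weyl chambers* are the components of the complement of the mirrors. A closed Weyl chamber meets each $W$-orbit in exactly one point, and it lies in the closed Voronoi cell of that point within the orbit (Humphreys, 1990, §1.12). By Lemma 2.5(c), closed Weyl chambers are mapped into themselves by the flow and by monotone schemes.

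### 5.1 Classification at every temperature

Balanced hyperplanes need not be mirrors, but the others cannot bound a basin.

**Lemma 5.1 (Mirror or attracting).** *A balanced hyperplane $H$ is a mirror, or else every trajectory starting in some neighborhood of $H$ converges to a point of $H$.*

*Proof.* Let $H=\{n\cdot x=c\}$, and call $n\cdot\xi_\mu$ the height of $\xi_\mu$. A line parallel to $n$ contains at most two patterns. If it contains two, their heights are $\pm z$. If it contains one, its height is $c$, by (2). For $c=0$ this says that $H$ is a mirror.

Let $c\ne0$. For a pair, (2) reads $c=z\tanh s$ with $s=\beta cz\neq0$. At a point of $H$, the height under the weights $p_\mu$, conditioned on this pair, has mean $c$ and variance $z^2-c^2$. Since $\beta z^2=s/\tanh s$,

$$\beta(z^2-c^2)=\frac{2s}{\sinh 2s}<1 .$$

Every line has the same conditional mean $c$, so (1) gives $n^\top DT\,n\le\rho$ on $H$ for a constant $\rho<1$. The map $DT$ is globally Lipschitz, so $n^\top DT\,n\le\rho'<1$ on a slab around $H$. Integrating in the direction $n$ shows that $g=n\cdot x-c$ satisfies $\frac{d}{dt}g^2\le-2(1-\rho')g^2$ in that slab. ∎

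**Theorem 5.2 (One basin forces a reflection symmetry).** *If some scheme preserves some basin, then $W$ acts transitively on the attractors, and the basins of the flow are the Voronoi cells of the attractors up to null sets. Conversely, under Assumption 2.2, if $W$ is transitive on the attractors, then every monotone scheme preserves every basin.*

*Proof.* Let the basin of $x^*$ be preserved, so that $\mathcal B(x^*)\doteq\Pi(x^*)$. Each facet of $\Pi(x^*)$ lies in a balanced hyperplane that misses $x^*$. By Lemma 5.1 this hyperplane is a mirror, since otherwise it would attract an open subset of $\Pi(x^*)$.

Hence $\Pi(x^*)$ contains a Weyl chamber. Every attractor has a $W$-image in the closure of that chamber. This image must be $x^*$, as any other attractor there would attract an open subset of $\Pi(x^*)$. This proves transitivity.

The $W$-images of $\mathcal B(x^*)$ cover almost all of $\mathbb R^d$. By invariance of the closed Weyl chambers, each basin lies in the closed Voronoi cell of its attractor. The basins are therefore these cells up to null sets.

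Conversely, under transitivity each closed Weyl chamber contains exactly one attractor. By Lemma 2.3, almost every point of the chamber converges to that attractor, under the flow and under each monotone scheme. ∎

### 5.2 The retrieval regime

Let $M=\max_\mu\|\xi_\mu\|$ and $\Delta_\mu=\min_{\kappa\ne\mu}(\xi_\mu-\xi_\kappa)\cdot\xi_\mu$. Put $\varepsilon_\mu=(N-1)e^{-\beta(\Delta_\mu-2Mr)}$. We assume that for some $r\ge\sqrt{d/\beta}$ and all $\mu$,

$$\Delta_\mu>2Mr,\qquad 2M\varepsilon_\mu<r,\qquad 2\beta\sigma_{\max}^2(X)\,\varepsilon_\mu<1. \tag{5}$$

Apart from the lower bound on $r$, this is the retrieval condition of Villatoro (2026). It holds for all sufficiently large $\beta$ when every $\Delta_\mu$ is positive, which is automatic for distinct patterns of equal norm.

By Theorem 3.7 of that paper, the ball $\bar B(\xi_\mu,r)$ contains exactly one critical point $x_\mu^*$. It is an attractor, and $T^k(\xi_\mu)\to x_\mu^*$. These balls are disjoint, because $\xi_\mu\cdot x>\xi_\kappa\cdot x$ on the $\mu$-th ball for every $\kappa\neq\mu$.

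**Lemma 5.3 (No spurious attractors).** *Under (5), with or without equal norms, the attractors are $x_1^*,\dots,x_N^*$, and Assumption 2.2 holds.*

*Proof.* At a critical point $x$ with $\nabla^2E(x)\succeq0$, we have $T(x)=x$ and $DT(x)\preceq I$. Taking the trace of (1) gives $\sum_\mu p_\mu\|\xi_\mu-x\|^2\le d/\beta\le r^2$. So $x$ lies in one of the balls. ∎

**Theorem 5.4 (Classification of exactly preserved memories).** *For patterns of equal norm satisfying (5), the following are equivalent.*

*(a) Some scheme preserves some basin.*

*(b) Every monotone scheme preserves every basin.*

*(c) The patterns form a single orbit of a finite reflection group.*

*(d) For almost every query, the flow converges to $x_\mu^*$, where $\xi_\mu$ is the pattern nearest to the query.*

*Proof.* The bijection $\xi_\mu\mapsto x_\mu^*=\lim_kT^k(\xi_\mu)$ commutes with $W$. Condition (c) says that $W$ is transitive on the patterns, and so it is equivalent to transitivity on the attractors. Theorem 5.2 and Lemma 5.3 now show that (a), (b) and (c) are equivalent.

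Under (c), a closed Weyl chamber contains exactly one pattern $\xi_\mu$, which is a nearest pattern to each of its points. The chamber is mapped into itself by $T$, so its unique attractor is $x_\mu^*$. Lemma 2.3 then gives (d).

Finally, (d) says that the basins are convex polyhedra up to null sets, so it implies (b) by Theorem 4.3. ∎

Orthonormal patterns, the vectors $\pm e_i$, the hypercube $\{\pm1\}^d$, and all coordinate permutations of a fixed vector satisfy (c). Transitivity of the full symmetry group is not enough. The eight vertices of a square antiprism are all equivalent under symmetries, but its reflections never exchange the two squares. For large $\beta$, its eight basins are congruent, and every scheme changes every one of them.

**Remark 5.5 (Equal norms are needed).** Let $a_1,a_2,a_3$ be the vertices of a scalene acute triangle in $\mathbb R^2$ with orthocenter at the origin. Let $y$ minimize $\sum_\mu e^{a_\mu\cdot y}$, and put $\xi_\mu=a_\mu+y/\beta$. The orthocenter $y/\beta$ of the patterns is then a critical point of $E$.

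Consider an altitude. The vertex on it satisfies (2), and the vanishing of $f$ at the orthocenter forces (2) for the other two vertices. So all three altitudes are balanced. For large $\beta$, condition (5) holds and any two attractors are strictly separated by an altitude. By Theorem 4.3, every monotone scheme preserves every basin, although the patterns have no symmetry.

## 6 Conclusions

Attention, its relaxations and implicit Euler can reproduce a basin of the modern Hopfield flow only if that basin is a convex polyhedron up to a null set. When saddles are strict, the finite test of Theorem 4.3(d) decides preservation for all monotone schemes and step sizes at once. For patterns of equal norm in the retrieval regime, the memories that pass the test are exactly the orbits of finite reflection groups.

Three questions are not settled here. The first is whether Assumption 2.2 can be removed from the converse statements; the difficulty is that a degenerate saddle may attract a set of positive measure. The second is whether two different step sizes can share a curved basin with each other, since our proof uses the continuous flow. The third is whether rigidity extends to multistage Runge–Kutta methods, whose stages may satisfy linear relations of the kind excluded in Lemma 3.3.

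## Appendix A. Absence of logarithmic derivatives (proof of Lemma 3.4)

Fix $k\ge1$ and $\lambda\in\Lambda\setminus\{0\}$. Put $K=K_{k-1}$ and $\mathbf t=\mathbf e(x^{k-1})$, and write $\mathbf t^\alpha=e^{\alpha\cdot x^{k-1}}$ for $\alpha\in\Lambda$. By Lemma 3.3(a), $K$ is purely transcendental over $\mathbb R$, and $K_k=K(\mathbf t)$ is purely transcendental over $K$. We have

$$\lambda\cdot x^k=(1-\theta)\,\lambda\cdot x^{k-1}+\theta\tau,\qquad \tau=\lambda\cdot T(x^{k-1})\in\mathbb R(\mathbf t). \tag{6}$$

The function $\lambda\cdot T$ is bounded and nonconstant on $\mathbb R^d$, whereas a nonconstant finite sum of real exponentials is unbounded. So $\tau$ is not a Laurent polynomial, and it has a pole of some order $j\ge1$ along an irreducible nonunit $P\in\mathbb R[\mathbf t^{\pm1}]$. By Gauss's lemma, $P$ remains irreducible in $K[\mathbf t^{\pm1}]$, and the pole order is unchanged.

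**Pole comparison.** Let $\partial$ be an $\mathbb R$-linear derivation of $K(\mathbf t)$ with $\partial K\subseteq K$ and $\partial\mathbf t^\alpha=c(\alpha)\mathbf t^\alpha$, where $c:\Lambda\to K$ is injective. We claim that

$$\theta\,\partial\tau-\partial g/g\notin K\qquad\text{for every nonzero }g\in K(\mathbf t). \tag{7}$$

Every monomial of $\partial P$ is a monomial of $P$. If $\partial P=QP$ with $Q\in K[\mathbf t^{\pm1}]$, then comparing highest and lowest degrees in each variable gives $Q\in K$. Then $c$ is constant on the exponents of $P$. This is impossible, because $P$ has at least two monomials.

So $P$ does not divide $\partial P$, and $\partial\tau$ has a pole of order exactly $j+1\ge2$ along $P$. A logarithmic derivative has at most a simple pole along $P$, and elements of $K$ have none. This proves (7).

Now suppose that $\mathcal L(\lambda\cdot x^k)=\mathcal Lg/g$. We derive a contradiction by induction on $k$.

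**The case $k=1$.** Here $K=\mathbb R(x)$. Define $\partial$ by $\partial K=0$ and $\partial\mathbf t^\alpha=(\alpha\cdot x)\mathbf t^\alpha$. Regard elements of $K_1$ as rational functions of $x$ with coefficients in $\mathbb R(\mathbf t)$, with degree equal to that of the numerator minus that of the denominator.

The derivation $\partial$ is homogeneous of degree one. The derivation $\mathcal L+\partial$ sends $x$ to $T-x$ and $\mathbf t^\alpha$ to $(\alpha\cdot T)\mathbf t^\alpha$, so it does not raise the degree. Let $\bar g$ be the quotient of the top-degree parts of the numerator and denominator of $g$. Taking degree-one parts in the assumed identity and using (6) gives

$$-(1-\theta)\,\lambda\cdot x-\theta\,\partial\tau=-\partial\bar g/\bar g .$$

This contradicts (7).

**The case $k\ge2$.** Take $\partial=\mathcal L$, which preserves $K$. Here $c(\alpha)=\mathcal L(\alpha\cdot x^{k-1})$. This map is additive, and it is injective by the lemma at level $k-1$ with $g=1$. By (6), the assumed identity gives $\theta\,\mathcal L\tau-\mathcal Lg/g\in K$, again contradicting (7). ∎

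## References

- E. Arias-Castro, D. Mason and B. Pelletier (2016). On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm. *J. Mach. Learn. Res.* 17.
- J. Ax (1971). On Schanuel's conjectures. *Ann. of Math.* 93, 252–268.
- W.-J. Beyn (1987). On the numerical approximation of phase portraits near stationary points. *SIAM J. Numer. Anal.* 24, 1095–1113.
- E. Bierstone and P. D. Milman (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 5–42.
- K. Fukunaga and L. Hostetler (1975). The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inform. Theory* 21, 32–40.
- J. E. Humphreys (1990). *Reflection Groups and Coxeter Groups.* Cambridge University Press.
- B. Jakubczyk and E. D. Sontag (1990). Controllability of nonlinear discrete-time systems: a Lie-algebraic approach. *SIAM J. Control Optim.* 28, 1–33.
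- J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht (2019). First-order methods almost always avoid strict saddle points. *Math. Program.* 176, 311–337.
- S. Marcotte and J. Bruna (2026). Universal interpolation for deep residual self-attention networks. arXiv:2610.01981.
- T. Mittelholzer and J. Lahtonen (1996). Group codes generated by finite reflection groups. *IEEE Trans. Inform. Theory* 42, 519–528.
- A. Okuno (2026). Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334.
- H. Ramsauer et al. (2021). Hopfield networks is all you need. *ICLR.*
- M. Rosenlicht (1972). Integration in finite terms. *Amer. Math. Monthly* 79, 963–972.
- D. Slepian (1965). Permutation modulation. *Proc. IEEE* 53, 228–236.
- B. K. Tapley (2021). On the preservation of second integrals by Runge–Kutta methods. arXiv:2105.10929.
- F. R. Villatoro (2026). Basin-preserving discretizations of modern Hopfield retrieval dynamics: energy cells, dissipation, and the attention limit. arXiv:2608.21304.
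- H. Wang (2026). On finite Gaussian mixtures: finiteness of the number of modes and an application to NPMLE. arXiv:2608.16675.
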